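\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Block Proximal Linearization for Nonnegative Tensor Networks:\\
Divergence with Lipschitz Steps and Convergence without Controls}
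\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study whether the bounded-iterates assumption can be removed from the convergence theory of proximal alternating linearized minimization (PALM) for nonnegative tensor factorization.
For the usual Lipschitz step sizes, we prove that it cannot. In nonnegative Tucker decomposition of every order at least three, there is an open set of positive data and positive initial points on which the iterates tend to infinity and the objective converges to a value that is not critical.
We then show that a different step size repairs the method, with no control potential, penalty, normalization or line search. When the Lipschitz constant is replaced by a product of the squared norms of the other blocks, the iterates have finite length and converge to a critical point from every feasible start, on every acyclic nonnegative tensor network. This covers the CP, Tucker, tri-factorization, deep matrix, tensor train and hierarchical Tucker models, with or without $\ell_0$-constraints.
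Acyclicity is the exact limit of this result, and also of convergence through scale-orthogonal controls: on every cyclic network, an open set of positive tensors has no best approximation.
\end{abstract}

\noindent\textbf{Key words.} block proximal linearization, bounded iterates, nonnegative Tucker decomposition, tensor networks, acyclic hypergraphs

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C30, 15A69

\section{Introduction}
We study nonnegative factorization problems of the form
\begin{equation}
\min_{x=(x_1,\ldots,x_N)}J(x)=H(x)+\sum_{i=1}^N\delta_{E_i}(x_i),
\qquad H(x)=\frac12\norm{\X-Z(x)}^2,
\label{eq:problem}
\end{equation}
where $\X$ is a real data tensor, the multilinear map $Z$ contracts the blocks $x_i$ over shared latent indices, and $E_i$ imposes nonnegativity and possibly sparsity. Nonnegative matrix factorization (NMF), canonical polyadic (CP) decomposition and Tucker decomposition are instances of Eq.~(\ref{eq:problem}). The objective is not coercive, because scale can be moved between blocks without changing $Z$.

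Block proximal linearization is a standard solver for these models. Proximal alternating linearized minimization (PALM) \cite{BST} and the block methods of Xu and Yin \cite{XY13,XY17} take one projected gradient step per block, with a step size set by the block Lipschitz constant. Their convergence theorems assume that the iterates are bounded or have a cluster point. For nonnegative Tucker decomposition, Xu \cite{Xu} obtains boundedness from positive penalties. Compactness is still assumed in recent analyses \cite{Leplat,Yang2}.

Two approaches avoid this assumption while keeping the objective. Josz \cite{Josz} and Josz, Lai and Li \cite{JLL} deduce convergence from boundedness of continuous trajectories. This covers projected gradient descent for NMF, provided that the constant step size is below a threshold that is not explicit. Yang \cite{Yang} introduces the controlled block proximal linearized (CBPL) method, which adds a quartic balancing potential to the smooth term. The potential makes sublevel sets compact, and its gradient is orthogonal to the subgradients of $J$. This gives convergence to critical points of the original nonnegative CP and Tucker problems, including $\ell_0$-constraints.

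Existence of solutions has been studied separately. Best low-rank approximations of real tensors fail to exist on sets of positive volume \cite{dSL}, whereas best nonnegative CP approximations always exist \cite{LC}. Tensor network sets on graphs with loops need not be closed \cite{LQY,BLF}. Klingler, Netzer and De les Coves \cite{KND} show that nonnegative tree formats are closed and nonnegative rings are not. Related limit phenomena occur in nondecomposable graphical models \cite{GMS}.

However, these results leave open three questions raised by the construction in \cite{Yang}. Can the uncontrolled method actually escape to infinity on a model that always has a minimizer? If it can, is an added potential needed to stop it? For which models does a suitable control exist at all? We answer these questions for Eq.~(\ref{eq:problem}). The graph-regularized models of \cite{Yang} are not considered.

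\subsection{Contributions}
Our results are the following.

(1) We prove that PALM with Lipschitz step sizes can diverge on nonnegative Tucker decomposition, already for $4\times4\times4$ data and a $3\times3\times3$ core (Theorem~\ref{thm:diverge}). The failure occurs on an open set of positive data and positive initial points, for all coefficients within a fixed factor above the exact Lipschitz constants. The limiting objective value is not critical, so rescaling the computed iterates cannot recover stationarity. To our knowledge, this is the first proof that the boundedness assumption is indispensable for this model.

(2) We give an explicit step-size rule under which PALM converges to a critical point of $J$ on every acyclic network, for all data and all feasible initial points (Theorems~\ref{thm:bounded} and \ref{thm:converge}). The iterates obey an a priori bound whose constant is independent of the data. Compared with \cite{Yang}, no control is used and all acyclic models are covered. Compared with \cite{JLL}, the updates are alternating, the constraints may be nonconvex, and the step sizes need no unknown threshold.

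(3) We prove that acyclicity is equivalent to unconditional convergence of this method, to the existence of scale-orthogonal controls, and to the existence of minimizers (Theorem~\ref{thm:classification}). On every cyclic hypergraph, minimizers fail to exist for an open set of strictly positive tensors (Theorem~\ref{thm:cyclic}). This strengthens the nonclosedness of nonnegative rings in \cite{KND}.

\section{Notation and preliminaries}
This section collects the definitions and the published facts that we use. We write $[n]=\{1,\ldots,n\}$. The symbols $\norm\cdot$, $\norm\cdot_2$ and $\norm\cdot_1$ denote the Frobenius, spectral and entrywise $\ell_1$ norms. The mode-$i$ unfolding of a tensor $Z$ is $Z^{(i)}$, and $\one_F$ is the array equal to one on $F$ and zero elsewhere. The function $\delta_E$ is zero on $E$ and $+\infty$ outside, and $\proj_E$ is the possibly set-valued Euclidean projection.

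\subsection{Preliminaries for nonconvex analysis}
We denote the regular and limiting subdifferentials by $\widehat\partial$ and $\partial$, and the corresponding normal cones by $\widehat N_E$ and $N_E$ \cite{RW}. With $E=\prod_iE_i$, we have $\widehat\partial J=\nabla H+\prod_i\widehat N_{E_i}$ and $\partial J=\nabla H+\prod_iN_{E_i}$ on $E$. A point $x$ is critical if $0\in\partial J(x)$, and $J(x)$ is then a critical value. We write $J_\X$ when the data vary.

\begin{proposition}[\cite{BDLS,vdDM}]\label{prop:tame}
(i) A proper lower semicontinuous semialgebraic function has finitely many critical values.

(ii) A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

(iii) For a semialgebraic family of maps from compact intervals into $\R^n$, there is an integer $M_0$ with the following property. After at most $M_0$ points, including the endpoints, are removed from the domain of any member, the member is $C^1$ with monotone coordinates on each remaining interval.
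\end{proposition}

\subsection{Networks and acyclicity}
\begin{definition}
A \emph{network} consists of a finite set $V$ of latent indices and \emph{scopes} $e_1,\ldots,e_N\subseteq V$, $N\geq2$, such that every index lies in at least two scopes. A \emph{join tree} is a tree on $[N]$ in which $\{i:v\in e_i\}$ is connected for every $v\in V$. The network is \emph{acyclic} if it has a join tree, and \emph{cyclic} otherwise.
\end{definition}

The \emph{primal graph} on $V$ joins two indices when they lie in a common scope.

\begin{proposition}[\cite{BFMY}]\label{prop:acyclic}
A network is acyclic if and only if its primal graph has no chordless cycle of length at least four and every clique of that graph is contained in a scope.
\end{proposition}

\section{Problem formulation and the norm-product rule}
This section specifies the model, the block update and the two step-size rules that we compare.

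\subsection{Original problem and block update}
Fix a network, ranks $r_v\geq1$ and dimensions $n_i\geq1$. For $e\subseteq V$, put $\Sigma_e=\prod_{v\in e}[r_v]$, which is a single point if $e$ is empty. Let $\Sigma=\Sigma_V$ and $D=|\Sigma|$, and let $\sigma_e$ be the restriction of $\sigma$ to $e$. The block $x_i$ is a matrix with columns $x_i(\tau)\in\R^{n_i}$, $\tau\in\Sigma_{e_i}$, and
\begin{equation}
Z(x)=\sum_{\sigma\in\Sigma}x_1(\sigma_{e_1})\otimes\cdots\otimes x_N(\sigma_{e_N}).
\label{eq:Z}
\end{equation}
A block with $n_i=1$ is a core. NMF and CP have one latent index, shared by all blocks. Tucker decomposition of order $m$ has $V=[m]$, a core with scope $V$, and factors with scopes $\{1\},\ldots,\{m\}$; the case $m=2$ is tri-factorization. These networks are acyclic, as are those of deep NMF, tensor trains and hierarchical Tucker decompositions. Rings with at least three blocks and two-dimensional grids are cyclic.

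\begin{assumption}\label{ass:E}
Each $E_i$ is a nonempty closed semialgebraic set of nonnegative matrices, and is invariant under multiplication of any one column by a positive number.
\end{assumption}

Assumption~\ref{ass:E} is in force throughout. It allows the full orthant and $\ell_0$-budgets on blocks, rows or columns. An \emph{instance} on a network is a choice of ranks, dimensions, sets $E_i$ and data $\X$.

Let $L_i(x)$ be the squared operator norm of the linear map $x_i\mapsto Z(x)$, with the other blocks fixed. It is the exact Lipschitz constant of $\nabla_iH$ in block $i$. From a state $y\in E$, the update of block $i$ with coefficient $c>0$ is
\begin{equation}
y_i^+\in\proj_{E_i}\Big(y_i-\frac1c\nabla_iH(y)\Big),\qquad y_j^+=y_j\quad(j\neq i).
\label{eq:update}
\end{equation}
A sweep updates the blocks in order and takes $x^k$ to $x^{k+1}$. The word \emph{state} includes the intermediate points of a sweep. We write $\Delta=y_i^+-y_i$ and $d_k=\norm{x^{k+1}-x^k}$.

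\subsection{The algorithm and parameter selection}
We say that a run uses \emph{Lipschitz steps} with factor $\Gamma\geq1$ if every coefficient satisfies
\begin{equation}
L_i(y)\leq c\leq\Gamma L_i(y).
\label{eq:lipschitz}
\end{equation}
This includes a fixed multiple $\gamma L_i(y)$ with $\gamma\geq1$, and the common variant that replaces the spectral norm of a Gram matrix by its Frobenius norm. Algorithm~\ref{alg:np} uses a different upper bound for $L_i$.

\begin{algorithm}[ht]
\caption{PALM with the norm-product rule}\label{alg:np}
\begin{algorithmic}[1]
\Require Any $\gamma>1$, any $\epsilon>0$ and any $x^0\in E$.
\For{$k=0,1,2,\ldots$}
\State Set $y=x^k$.
\For{$i=1,\ldots,N$}
\State Set $c=\gamma\prod_{j\neq i}(\epsilon+\norm{y_j}^2)$ and replace $y$ by $y^+$ from Eq.~(\ref{eq:update}).
\EndFor
\State Set $x^{k+1}=y$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:finner}
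For all real blocks, $\norm{Z(x)}\leq\prod_i\norm{x_i}$. Hence Algorithm~\ref{alg:np} always has $c\geq\gamma L_i(y)$.
\end{lemma}
\begin{proof}
This is a standard generalized Cauchy--Schwarz inequality. Fix one row of each block, take absolute values, and sum out the latent indices one at a time. Each index occurs in at least two blocks, and $\sum_a\prod_lf_l(a)\leq\prod_l(\sum_af_l(a)^2)^{1/2}$ for two or more nonnegative functions $f_l$. Thus each entry of $Z(x)$ is bounded in absolute value by the product of the chosen row norms. Squaring and summing over the rows proves the claim.
\end{proof}

\section{Convergence analysis}
In this section, we prove that Algorithm~\ref{alg:np} converges on acyclic networks. Gradient flow conserves certain differences of squared norms between blocks \cite{DHL}. Alternating steps with unequal step sizes do not conserve them, and the error is of first order in the displacement. We therefore proceed in three steps. We bound the length of a run in a ball uniformly in the data. We show that these differences and $Z$ together bound all blocks. Finally, we rescale a hypothetical large excursion and show that its accumulated conservation error is too small for the excursion to occur.

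\subsection{Sufficient decrease and subgradient estimates}
The first two lemmas are the usual estimates for PALM \cite{BST}, together with the scale orthogonality used in \cite{Yang}.

\begin{lemma}[One block update]\label{lem:step}
The update in Eq.~(\ref{eq:update}) satisfies
\begin{equation}
J(y)-J(y^+)\geq\frac{c-L_i(y)}2\norm\Delta^2.
\label{eq:decrease}
\end{equation}
If $E_i$ is convex and $c\geq L_i(y)$, the decrease is at least $\frac c2\norm\Delta^2$. For every diagonal matrix $M$, every $x_i\in E_i$ and every $n\in N_{E_i}(x_i)$, we have $\ip n{x_iM}=0$. In particular,
\begin{equation}
\ip{\nabla_iH(y)+c\Delta}{y_i^+M}=0.
\label{eq:complementarity}
\end{equation}
\end{lemma}
\begin{proof}
Since $H$ is quadratic in block $i$, $H(y^+)\leq H(y)+\ip{\nabla_iH(y)}\Delta+\frac12L_i(y)\norm\Delta^2$. Comparing the projection with $y_i$ gives $\ip{\nabla_iH(y)}\Delta\leq-\frac c2\norm\Delta^2$. For convex $E_i$, the projection inequality improves the right side to $-c\norm\Delta^2$. This proves both decrease estimates.

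The points $x_i(I+sM)$ lie in $E_i$ for small $s$ of either sign. Hence regular normals are orthogonal to $x_iM$, and limiting normals are so by passage to the limit. The vector $-\nabla_iH(y)-c\Delta$ is a regular normal at $y_i^+$, which gives Eq.~(\ref{eq:complementarity}).
\end{proof}

Fix $R>0$ and $0<c_-\leq c_+$. Call a sweep \emph{$(R,c_-,c_+)$-regular} if $\norm\X\leq R$, all its states have norm at most $R$, and all its coefficients satisfy $c\in[c_-,c_+]$ and $c\geq\gamma L_i(y)$.

\begin{lemma}[One sweep]\label{lem:sweep}
There are $\alpha,\beta>0$, independent of $\X$, such that every $(R,c_-,c_+)$-regular sweep satisfies
\begin{equation}
J(x^k)-J(x^{k+1})\geq\alpha d_k^2,\qquad
\dist(0,\widehat\partial J(x^{k+1}))\leq\beta d_k.
\label{eq:sweep}
\end{equation}
\end{lemma}
\begin{proof}
Summing Eq.~(\ref{eq:decrease}) gives the first bound with $\alpha=(\gamma-1)c_-/(2\gamma)$. The blocks $\nabla_iH(x^{k+1})-\nabla_iH(y)-c\Delta$, with $y,c,\Delta$ taken from the update of block $i$, form an element of $\widehat\partial J(x^{k+1})$. Its norm is at most $(\sqrt NL_R+c_+)d_k$, where $L_R$ is a Lipschitz constant of $\nabla H$ on the ball of radius $R$ that is valid for all $\norm\X\leq R$.
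\end{proof}

\subsection{A length bound that is uniform in the data}
The next argument follows the talweg method of Kurdyka \cite{Kurdyka} and D'Acunto and Kurdyka \cite{DK}; see \cite{Josz,JLL} for discrete length formulas. We give the proof because we need uniformity over a family of nonsmooth objectives.

\begin{lemma}[Uniform length]\label{lem:length}
There is $\mathcal L_0<\infty$, independent of $\X$ and $K$, such that any $K$ consecutive $(R,c_-,c_+)$-regular sweeps satisfy $\mathcal L:=\sum_{k=0}^{K-1}d_k\leq\mathcal L_0$.
\end{lemma}
\begin{proof}
(i) The set $E_R=\{x\in E:\norm x\leq R\}$ is compact and star-shaped, so $I_\X=J_\X(E_R)$ is a compact interval. For $t\in I_\X$, put
\[
\phi_\X(t)=\inf\{\dist(0,\widehat\partial J_\X(x)):x\in E_R,\ J_\X(x)=t\}.
\]
This is finite, because $\nabla H(x)\in\widehat\partial J_\X(x)$, and it is semialgebraic in $(\X,t)$. By Proposition~\ref{prop:tame}(ii), choose $\psi(t)\in E_R$, semialgebraically in $(\X,\eta,t)$ with $\eta>0$, such that
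\[
J_\X(\psi(t))=t,\qquad\dist(0,\widehat\partial J_\X(\psi(t)))\leq\phi_\X(t)+\eta.
\]
Let $M_0$ be valid in Proposition~\ref{prop:tame}(iii) for both families $\phi_\X$ and $\psi$, and let $n$ be the number of variables. Then $\int\norm{\psi'}\,dt\leq2RM_0n$. If $\psi$ is differentiable at $t$ and $p\in\widehat\partial J_\X(\psi(t))$, the subgradient inequality gives $s\geq s\ip p{\psi'(t)}+o(s)$ for both signs of $s$. Thus $\ip p{\psi'(t)}=1$, and
\begin{equation}
\int_{I_\X}\frac{dt}{\phi_\X(t)+\eta}\leq2RM_0n.
\label{eq:talweg}
\end{equation}

(ii) Put $t_k=J_\X(x^k)$. Call $k$ good if $k\geq1$, $d_k>0$, and $[t_{k+1},t_k]$ contains none of the points removed for $\phi_\X$. The intervals with $d_k>0$ are nondegenerate and have disjoint interiors. Hence at most $2M_0+1$ indices with $d_k>0$ are not good, and each has $d_k\leq2R$.

For good $k$, monotonicity and Eq.~(\ref{eq:sweep}) give $\phi_\X\leq\beta(d_{k-1}+d_k)$ on $[t_{k+1},t_k]$. This interval has length at least $\alpha d_k^2$. Letting $\eta\downarrow0$ in Eq.~(\ref{eq:talweg}) yields
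\[
\sum_{k\text{ good}}\frac{d_k^2}{d_{k-1}+d_k}\leq B_0:=\frac{2RM_0n\beta}\alpha.
\]
By Cauchy--Schwarz, $\mathcal L\leq2R(2M_0+1)+\sqrt{2B_0\mathcal L}$. Therefore $\mathcal L\leq4R(2M_0+1)+2B_0$.
\end{proof}

\subsection{Balance on acyclic networks}
For $i\neq j$ and $B\subseteq\Sigma_{e_i\cap e_j}$, let $M_i^B$ be the diagonal zero--one matrix that selects the columns of $x_i$ whose index restricts to an element of $B$. Define $M_j^B$ in the same way. Let $Z^B$ be the part of the sum in Eq.~(\ref{eq:Z}) with $\sigma_{e_i\cap e_j}\in B$. Replacing either $x_i$ by $x_iM_i^B$ or $x_j$ by $x_jM_j^B$ turns $Z$ into $Z^B$. Also $0\leq Z^B\leq Z$ entrywise on $E$. Define the imbalances
\[
b_{ij\omega}(x)=\norm{x_iM_i^{\{\omega\}}}^2-\norm{x_jM_j^{\{\omega\}}}^2
\quad(\omega\in\Sigma_{e_i\cap e_j}),\qquad b(x)=\max_{i,j,\omega}|b_{ij\omega}(x)|.
\]
They compare the marginals of the measures $\tau\mapsto\norm{x_i(\tau)}^2$. The next lemma is a quantitative form of Vorob'ev's gluing of consistent marginals \cite{Vorobev}. It is the only place where the convergence proof uses acyclicity.

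\begin{lemma}[Balance bounds all blocks]\label{lem:balance}
On an acyclic network, every $x\geq0$ satisfies
\begin{equation}
\norm{x_i}^2\leq D\big(\norm{Z(x)}^{2/N}+(N-1)b(x)\big),\qquad i\in[N].
\label{eq:balance}
\end{equation}
\end{lemma}
\begin{proof}
Root a join tree at $i$. We construct $\sigma\in\Sigma$, visiting parents before children, and write $w_j=\norm{x_j(\sigma_{e_j})}^2$. With $D_i=|\Sigma_{e_i}|$, choose $\sigma_{e_i}$ so that $w_i\geq\norm{x_i}^2/D_i$.

Let $j$ have parent $l$. By the join-tree property, the indices of $e_j$ already assigned are exactly those in $e_j\cap e_l$. The squared norms of the columns of $x_j$ compatible with this assignment sum to at least $w_l-b(x)$. There are $D_j=|\Sigma_{e_j\setminus e_l}|$ such columns, so one of them gives $w_j\geq w_l/D_j-b(x)$.

Since $\prod_jD_j=D$, we obtain $w_j\geq\norm{x_i}^2/D-(N-1)b(x)$ for every $j$. All terms in Eq.~(\ref{eq:Z}) are nonnegative, so $\prod_jw_j\leq\norm{Z(x)}^2$. Thus $\min_jw_j\leq\norm{Z(x)}^{2/N}$, which proves Eq.~(\ref{eq:balance}).
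\end{proof}

\subsection{Boundedness}
Put $S_j(x)=\epsilon+\norm{x_j}^2$, $\Pi(x)=\prod_jS_j(x)$ and $\Pi_k=\Pi(x^k)$.

\begin{theorem}[A priori bound]\label{thm:bounded}
On an acyclic network, Algorithm~\ref{alg:np} satisfies
\begin{equation}
\Pi_k\leq C\big(\Pi_0+\norm\X^2\big),\qquad k\geq0,
\label{eq:apriori}
\end{equation}
where $C$ depends only on the network, its ranks and dimensions, the sets $E_i$ and $\gamma$.
\end{theorem}
\begin{proof}
All implied constants have the dependence stated for $C$. Put $T=\norm\X+\sqrt{2J(x^0)}$ and $\Lambda=2ND+1$. By descent, $\norm\X$, $\norm{Z(y)}$ and $\norm{Z(y)-\X}$ are at most $T$ at every state. We first show that there is $\zeta_0\in(0,1]$ such that
\begin{equation}
T\leq\zeta_0\sqrt{\Pi_a}\quad\text{and}\quad\Pi_k\geq\Pi_a\ \ (a\leq k\leq a')
\qquad\Longrightarrow\qquad\Pi_{a'}\leq\Lambda^N\Pi_a.
\label{eq:window}
\end{equation}

(i) \emph{Rescaling.} Assume the left side of Eq.~(\ref{eq:window}), and set
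\[
u_j=\frac{x_j}{\sqrt{S_j(x^a)}},\qquad s_j=\frac{S_j(x)}{S_j(x^a)},\qquad
\Y=\frac\X{\sqrt{\Pi_a}},\qquad\zeta=\frac T{\sqrt{\Pi_a}}.
\]
Then $s_j^a=1$, and $s_j-\norm{u_j}^2$ is a constant in $(0,1]$. Since $Z$ is multilinear and each $E_i$ is a cone, the variables $u$ follow Eq.~(\ref{eq:update}) for the data $\Y$, with $c=\gamma\prod_{j\neq i}s_j$. In parts (i)--(iii), states and displacements refer to $u$. The norms of $\Y$, $Z$, $Z^B$ and $Z-\Y$ are at most $\zeta$ at every state.

Suppose that $s^K\notin[\frac12,\Lambda]^N$ for some $K\in(a,a']$, and take the first such $K$. By Eq.~(\ref{eq:decrease}), an update from a state with all $s_j\geq\frac14$ has length $O(\zeta)$. Each $\sqrt{s_j}$ changes once per sweep, by at most that length. For small $\zeta_0$, all states from $u^a$ to $u^K$ therefore have $s\in[\frac14,2\Lambda]^N$. These sweeps are regular with fixed parameters, and Lemma~\ref{lem:length} gives
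\begin{equation}
d_k=O(\zeta)\quad(a\leq k<K),\qquad\sum_{k=a}^{K-1}d_k=O(1).
\label{eq:small}
\end{equation}

(ii) \emph{Approximate conservation.} Fix $i\neq j$ and $B\subseteq\Sigma_{e_i\cap e_j}$. For $l\in\{i,j\}$, put
\[
\mu_l^k=\norm{u_l^kM_l^B}^2,\qquad q_k=\ip{Z(u^k)-\Y}{Z^B(u^k)},\qquad\pi_k=\prod_{p=1}^Ns_p^k.
\]
Let $y\to y^+$ be the update of block $l$ in sweep $k$. Equation~(\ref{eq:complementarity}) gives
\[
\mu_l^{k+1}-\mu_l^k=2\ip\Delta{y_l^+M_l^B}-\norm{\Delta M_l^B}^2
=-\frac2c\ip{Z(y)-\Y}{Z^B(y^+)}+O(d_k^2).
\]
Both arguments of the last inner product have norm at most $\zeta$, and they differ by $O(d_k)$ from their values at $u^k$. This inner product is therefore $q_k+O(\zeta d_k)$. Moreover, $|q_k|\leq\zeta^2$ and $1/c=s_l^k/(\gamma\pi_k)+O(d_k)$. Using $d_k=O(\zeta)$, we obtain
\begin{equation}
\frac{\mu_l^{k+1}-\mu_l^k}{s_l^k}=-\frac{2q_k}{\gamma\pi_k}+O(\zeta d_k),\qquad l\in\{i,j\}.
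\label{eq:conservation}
\end{equation}
The main term does not depend on $l$. This is the purpose of the norm-product rule.

(iii) \emph{Exclusion of an exit.} First take $B=\Sigma_{e_i\cap e_j}$. The left side of Eq.~(\ref{eq:conservation}) is then $\log s_l^{k+1}-\log s_l^k+O(d_k^2)$. Subtracting the two equations and summing with Eq.~(\ref{eq:small}) gives
\begin{equation}
\log(s_i^k/s_j^k)=O(\zeta),\qquad a\leq k\leq K.
\label{eq:ratios}
\end{equation}
Next take $B=\{\omega\}$. Equations~(\ref{eq:conservation}) and (\ref{eq:ratios}) give
\[
b_{ij\omega}(u^{k+1})-b_{ij\omega}(u^k)
=\Big(\frac{s_i^k}{s_j^k}-1\Big)(\mu_j^{k+1}-\mu_j^k)+O(\zeta d_k)=O(\zeta d_k).
\]
Since $b(u^a)\leq1$, summation gives $b(u^K)\leq2$ for small $\zeta_0$. By Lemma~\ref{lem:balance},
\[
s_i^K\leq1+\norm{u_i^K}^2\leq1+D(2N-1)<\Lambda,\qquad i\in[N].
\]
Also $\pi_K=\Pi_K/\Pi_a\geq1$, so Eq.~(\ref{eq:ratios}) gives $s_i^K\geq\frac12$ for all $i$ when $\zeta_0$ is small. This contradicts the choice of $K$ and proves Eq.~(\ref{eq:window}).

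(iv) \emph{The global bound.} Return to the original variables. By Eq.~(\ref{eq:decrease}), one block update increases $\sqrt\Pi$ by at most
\[
\norm\Delta\sqrt{c/\gamma}\leq T/\sqrt{\gamma-1}.
\]
Put $\Theta=\max\{\Pi_0,T^2/\zeta_0^2\}$, and suppose that $\Pi_k>\Theta$. Let $a_0<k$ be the last index before $k$ with $\Pi_{a_0}\leq\Theta$, and let $a$ minimize $\Pi_a$ over $a_0<a\leq k$. Equation~(\ref{eq:window}) gives
\[
\Pi_k\leq\Lambda^N\Pi_a\leq\Lambda^N\Pi_{a_0+1}
\leq\Lambda^N\Big(\sqrt\Theta+\frac{NT}{\sqrt{\gamma-1}}\Big)^2.
\]
Finally, $T\leq2\norm\X+\sqrt{\Pi_0}$ by Lemma~\ref{lem:finner}. This proves Eq.~(\ref{eq:apriori}).
\end{proof}

\subsection{Finite length and global convergence}
\begin{theorem}[Convergence without a control]\label{thm:converge}
For every instance on an acyclic network, every $\gamma>1$, $\epsilon>0$ and $x^0\in E$, Algorithm~\ref{alg:np} satisfies
\[
\sum_{k=0}^\infty\norm{x^{k+1}-x^k}<\infty,\qquad
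\sum_{k=1}^\infty\dist(0,\partial J(x^k))<\infty,
\]
and $x^k$ converges to a critical point of $J$.
\end{theorem}
\begin{proof}
Each $S_j$ is at least $\epsilon$, so Theorem~\ref{thm:bounded} bounds every block at every state. The coefficients are then bounded above, and they are at least $\gamma\epsilon^{N-1}$. All sweeps are thus regular with the same parameters. Lemma~\ref{lem:length} gives finite length, and Eq.~(\ref{eq:sweep}) gives the second sum. Since $J$ is continuous on the closed set $E$, the limit is critical.
\end{proof}

\section{Divergence and classification for matrix and tensor factorization}
In this section, we show that Theorem~\ref{thm:converge} fails if the step sizes are replaced by Lipschitz steps or if the network is cyclic. Both results use positive data whose best nonnegative Tucker approximation has a prescribed sparse core.

\subsection{Positive data with a prescribed optimal core}
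Let $m\geq2$, $\Omega=\prod_{i=1}^m[R_i]$ and $n_i>R_i$. Call $F\subseteq\Omega$ \emph{rigid} if it projects onto every $[R_i]$ and any two of its points differ in at least two coordinates. The rows of an unfolding of $\one_F$ are then nonzero with disjoint supports, so the mode-$i$ unfolding has rank $R_i$.

Let $\K$ be the set of $z=(\G,A_1,\ldots,A_m)$ with $\G\in\R_+^\Omega$, $A_i\in\R_+^{n_i\times R_i}$ and all factor columns summing to one. Put
\[
Z(z)=\G\times_1A_1\cdots\times_mA_m,\qquad h_\X(z)=\frac12\norm{\X-Z(z)}^2,
\]
and let $\partial_\tau h_\X$ be the derivative in the core entry $g_\tau$. On $\K$, we have $\norm\G_1=\norm{Z(z)}_1$. Hence the sublevel sets of $h_\X$ in $\K$ are compact, and uniformly bounded for bounded $\X$.

Let $P_i\in\R_+^{n_i\times R_i}$ have upper block $\frac12I_{R_i}$ and all remaining entries equal to $1/(2(n_i-R_i))$. Set $z^*=(\one_F,P_1,\ldots,P_m)\in\K$ and $Z^*=Z(z^*)$. A \emph{relabeling} permutes the columns of each factor together with the corresponding core slices.

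\begin{lemma}[Prescribed optimal core]\label{lem:rigid}
For rigid $F$, there is an entrywise positive $\X^*$ such that, with $h^*=h_{\X^*}(z^*)$:

(i) $h_{\X^*}(z)\geq h^*+\frac14\norm{Z(z)-Z^*}^2$ for every $z\geq0$;

(ii) the minimizers of $h_{\X^*}$ on $\K$ are the relabelings of $z^*$;

(iii) $\partial_\tau h_{\X^*}(z^*)$ is zero for $\tau\in F$ and positive for $\tau\notin F$.
\end{lemma}
\begin{proof}
Let $\chi_i\in\R^{n_i}$ equal $1$ in its first $R_i$ coordinates and $-1$ elsewhere, so that $P_i^\top\chi_i=0$. Choose $f:\{\pm1\}^m\to\R$ that equals $2$ at points with at least two positive coordinates and is orthogonal to all affine functions. This is possible because the other $m+1$ points are affinely independent. Define
\[
\W_{j_1\cdots j_m}=f(\chi_1(j_1),\ldots,\chi_m(j_m)),\qquad
\X^*=Z^*+\eta(\W-\one_{\Omega\setminus F}),
\]
where $\Omega$ is viewed as a subset of $\prod_i[n_i]$. If at least two indices satisfy $j_i\leq R_i$, the entry of $\X^*$ is at least $\eta$. Otherwise the entry of $Z^*$ is positive, because $F$ has full projections. Thus $\X^*>0$ for small $\eta>0$.

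(i) Expanding $f$ in multilinear monomials writes $\W$ as a linear combination of tensors $v_1\otimes\cdots\otimes v_m$, where $v_i\in\{\one,\chi_i\}$ and $v_i=\chi_i$ for at least two $i$. In particular, $\W$ is orthogonal to $Z^*$ and to every tensor product of columns of $P_1,\ldots,P_m$.

Let $Z=Z(z)$ be close to $Z^*$. Then $Z^{(i)}$ has rank $R_i$, and its smallest nonzero singular value is bounded away from zero. The orthogonal projector $Q_i$ onto its range satisfies
\[
\norm{Q_i\chi_i}\leq C\norm{(Z^{(i)})^\top\chi_i}
=C\norm{((Z-Z^*)^{(i)})^\top\chi_i}\leq C'\norm{Z-Z^*}.
\]
Since $\ip{\bigotimes_iv_i}Z=\ip{\bigotimes_iQ_iv_i}Z$, we get $|\ip\W Z|\leq C''\norm{Z-Z^*}^2$. After enlarging $C''$, this also holds away from $Z^*$, because $|\ip\W Z|\leq\norm\W\norm{Z-Z^*}$. As $Z^*$ vanishes on $\Omega\setminus F$ and $Z\geq0$,
\[
h_{\X^*}(z)-h^*=\frac12\norm{Z-Z^*}^2-\eta\ip\W Z+\eta\ip{\one_{\Omega\setminus F}}Z
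\geq\Big(\frac12-\eta C''\Big)\norm{Z-Z^*}^2.
\]
It suffices to take $\eta C''\leq\frac14$.

(ii) By (i), a minimizer has $Z(z)=Z^*$. Let $A_i'$ be the upper $R_i\times R_i$ block of $A_i$. Then $\G\times_1A_1'\cdots\times_mA_m'=2^{-m}\one_F$. The unfolding ranks show that each $A_i'$ is invertible and that no slice of $\G$ vanishes. For $g_\tau>0$, the support of the corresponding rank-one term is a nonempty product set inside $F$. Rigidity makes it a single point. Hence every column of $A_i'$ has exactly one nonzero entry. Also $\range A_i=\range P_i$, so $A_i=P_i(2A_i')$. The column sums force $2A_i'$ to be a permutation matrix, and $\G$ is then the corresponding relabeling of $\one_F$.

(iii) The derivative is the pairing of $\eta(\one_{\Omega\setminus F}-\W)$ with the tensor product of the columns $\tau_i$ of $P_i$. It equals $\eta2^{-m}$ for $\tau\notin F$ and zero for $\tau\in F$.
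\end{proof}

\subsection{Divergence of Lipschitz steps for nonnegative Tucker decomposition}
In the construction below, one core entry is harmful. The factors can suppress its contribution by spreading their column norms. This increases the Lipschitz constant of the core so quickly that the core step sizes become summable, and the core freezes at a wrong value.

\begin{theorem}[Divergence to a noncritical value]\label{thm:diverge}
Let $m\geq3$, $n_1,\ldots,n_m\geq4$ and $\Gamma\geq1$, and consider
\begin{equation}
\min\ \frac12\norm{\X-\G\times_1A_1\cdots\times_mA_m}^2
\quad\text{s.t.}\quad\G\in\R_+^{3\times\cdots\times3},\quad A_i\in\R_+^{n_i\times3}.
\label{eq:tucker}
\end{equation}
There is a nonempty open set of entrywise positive pairs $(\X,x^0)$ such that every run of Eq.~(\ref{eq:update}) in the order $\G,A_1,\ldots,A_m$, with coefficients satisfying Eq.~(\ref{eq:lipschitz}), has the following properties.

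(a) The core converges to a nonzero limit, and $\prod_i\norm{A_i^k}\to\infty$. In particular, $\norm{x^k}\to\infty$.

(b) With $J_\infty=\lim_kJ(x^k)$, the interval $[J_\infty,J(x^0)]$ contains no critical value of $J$.
\end{theorem}
\begin{proof}
Label the three columns of each factor by $-1,0,1$, and put
\[
F=\Big\{\tau:\sum_i\tau_i=0\Big\},\qquad\tau^0=(-1,0,\ldots,0),\qquad F^+=F\cup\{\tau^0\}.
\]
The set $F$ is rigid. Take $\X^*$, $z^*$ and $h^*$ from Lemma~\ref{lem:rigid}. Fix $\varrho\in(0,\frac12]$ and $\eta_0>0$ such that $z^*$ is the only minimizer in $\K$ within distance $\varrho$ of $z^*$, and
\begin{equation}
\partial_\tau h_\X(z)\geq\eta_0\quad(\tau\notin F)
\qquad\text{if }\norm{z-z^*}\leq\varrho\text{ and }\norm{\X-\X^*}\leq\varrho.
\label{eq:push}
\end{equation}
By compactness, there is $\varrho_1\in(0,\varrho]$ such that, for $\norm{\X-\X^*}\leq\varrho_1$ and $z\in\K$,
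\begin{equation}
\norm{z-z^*}\leq\varrho,\quad h_\X(z)\leq h^*+\varrho_1
\qquad\Longrightarrow\qquad\norm{z-z^*}\leq\varrho/2.
\label{eq:trap}
\end{equation}
We consider only such $\X$. Constants, including those in the two-sided comparison $\asymp$, depend only on $\Gamma$ and the objects fixed so far.

For $x=(\G,A_1,\ldots,A_m)\geq0$ with nonzero factor columns, let $\lambda_{ia}$ be the sum of column $a$ of $A_i$. Define $z(x)\in\K$ by normalizing the columns and replacing $g_\tau$ by $\widetilde g_\tau=g_\tau\prod_i\lambda_{i\tau_i}$. Then $J(x)=h_\X(z(x))$. Let $\T$ be the set of such $x$ with
\[
\norm{z(x)-z^*}\leq\varrho,\qquad g_\tau\in[\tfrac12,2]\quad(\tau\in F^+),\qquad g_\tau=0\quad(\tau\notin F^+).
\]
On $\T$, put $t=\widetilde g_{\tau^0}\in(0,\frac12]$.

(i) \emph{Scales in $\T$.} For $\tau\in F$, both $g_\tau$ and $\widetilde g_\tau$ lie in $[\frac12,2]$, so $\prod_i\lambda_{i\tau_i}\asymp1$. Write $\nu_{ia}=\lambda_{ia}/\lambda_{i0}$. The zero tuple, the tuples whose only nonzero entries are one $1$ and one $-1$, and $\tau^0$ give
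\[
\prod_i\lambda_{i0}\asymp1,\qquad\nu_{i,1}\nu_{j,-1}\asymp1\quad(i\neq j),\qquad\nu_{1,-1}\asymp t.
\]
Hence $\nu_{i,1}\asymp t^{-1}$ for $i\geq2$. Since $m\geq3$, it follows that $\nu_{j,-1}\asymp t$ for every $j$, and then $\nu_{1,1}\asymp t^{-1}$. Thus $\lambda_{ia}\asymp\lambda_{i0}t^{-a}$.

Write $Z^{(i)}=A_iB_i$, so that the Lipschitz constant of $A_i$ is $L_i=\norm{B_i}_2^2$. Row $a$ of $B_i$ is nonnegative, with sum $\lambda_{ia}^{-1}\sum_{\tau_i=a}\widetilde g_\tau\asymp\lambda_{ia}^{-1}$. The Lipschitz constant of the core is $L_\G=\prod_i\norm{A_i}_2^2$. Consequently,
\begin{equation}
\sqrt{L_i}\,\min_a\lambda_{ia}\asymp1,\qquad
\sqrt{L_i}\,\norm{A_i}\asymp t^{-2},\qquad\sqrt{L_\G}\asymp t^{-m}.
\label{eq:scales}
\end{equation}

(ii) \emph{One cycle.} By Lemma~\ref{lem:step}, an update that decreases $J$ by at most $\delta$ has $c\norm\Delta^2\leq2\delta$. For a factor update from a point of $\T$, Eq.~(\ref{eq:scales}) gives $\norm\Delta\leq C\sqrt\delta\min_a\lambda_{ia}$. For small $\delta$, it therefore moves $z$ by $O(\sqrt\delta)$ and multiplies $t$ and each $\lambda_{ia}$ by $1+O(\sqrt\delta)$. A core update from any point with nonzero factor columns moves $z$ by at most $C\sqrt{L_\G}\norm\Delta=O(\sqrt\delta)$.

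Start at $x\in\T$ with $\norm{z(x)-z^*}\leq\varrho/2$, and perform the cycle $A_1,\ldots,A_m,\G$. Let $\delta$ be its total decrease, and let $t$ refer to $x$. If $\delta$ is below a fixed constant, all states before the core update lie in $\T$, and the final state has $\norm{z-z^*}\leq\varrho$. With $M=\diag(-1,0,1)$, define
\[
q_i(y)=\ip{\nabla_{A_i}H(y)}{A_iM}=\sum_\tau\tau_i\,\widetilde g_\tau\,\partial_\tau h_\X(z(y)).
\]
This is a Lipschitz function of $z(y)$ on the relevant bounded set. At the state $y$ from which $A_i$ is updated, Eq.~(\ref{eq:complementarity}) gives
\[
q_i(y)=-c\ip\Delta{A_i^+M}-\ip{(Z(y)-\X)^{(i)}}{\Delta MB_i}.
\]
By Eqs.~(\ref{eq:lipschitz}) and (\ref{eq:scales}), the first term is $O(t^{-2}\sqrt\delta)$ and the second is $O(\sqrt\delta)$. Also $q_i(x)-q_i(y)=O(\sqrt\delta)$. In the sum over $i$, the contributions of $F$ cancel and only $\tau^0$ remains. By Eq.~(\ref{eq:push}),
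\[
\eta_0t\leq t\,\partial_{\tau^0}h_\X(z(x))=-\sum_iq_i(x)\leq Ct^{-2}\sqrt\delta.
\]
Thus $t^6\leq C\delta$. Since $m\geq3$, the core coefficient satisfies $1/c\leq Ct^{2m}\leq Ct^6$. We conclude that
\begin{equation}
t^6\leq C\delta,\qquad\norm{\G^+-\G}\leq\sqrt{2\delta/c}\leq C\delta.
\label{eq:freeze}
\end{equation}
The core entries outside $F^+$ remain zero, because their derivatives $\partial_\tau h_\X\prod_i\lambda_{i\tau_i}$ are positive.

(iii) \emph{Trapping.} Put $\mathcal E=J(x^0)-\min_\K h_\X$. The decreases of all updates sum to at most $\mathcal E$. Suppose that $J(x^0)\leq h^*+\varrho_1$, and that the state after the first core update lies in $\T$, with $\norm{z-z^*}\leq\varrho/2$ and $g_\tau\in[\frac34,\frac32]$ on $F^+$. If $\mathcal E$ is below a fixed constant, part (ii) applies to every later cycle by induction. Indeed, Eq.~(\ref{eq:freeze}) bounds the total movement of the core by $C\mathcal E\leq\frac14$, and Eq.~(\ref{eq:trap}) restores $\norm{z-z^*}\leq\varrho/2$ at the end of each cycle. Summing Eq.~(\ref{eq:freeze}) gives
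\begin{equation}
\sum_{k\geq1}t(x^k)^6\leq C\mathcal E,\qquad\sum_{k\geq1}\norm{\G^{k+1}-\G^k}\leq C\mathcal E.
\label{eq:sums}
\end{equation}
Hence the core converges to a nonzero limit, and $\prod_i\norm{A_i^k}\asymp t(x^k)^{-m}\to\infty$.

(iv) \emph{An open set of initial points.} Let $\tau^1=(-1,0,1,0,\ldots,0)\in F$. For small $\theta>0$, define $\bar x$ by
\[
\bar\G=\one_{F^+}+\theta\one_{\{\tau^1\}},\qquad\bar A_i=P_i\diag(\theta^2,1,\theta^{-2}).
\]
The point $z(\bar x)$ has factors $P_i$ and core $\one_F+\theta\one_{\{\tau^1\}}+\theta^2\one_{\{\tau^0\}}$. Lemma~\ref{lem:rigid}(iii) gives $J_{\X^*}(\bar x)\leq h^*+C_0\theta^2$. The value $\min_\K h_\X$ is continuous in $\X$. Therefore all positive pairs $(\X,x^0)$ in a small neighborhood of $(\X^*,\bar x)$, depending on $\theta$, satisfy
\begin{gather*}
J(x^0)\leq h^*+2C_0\theta^2,\qquad\mathcal E\leq3C_0\theta^2,\qquad\norm{z(x^0)-z^*}\leq C\theta,\\
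\norm{\G^0-\bar\G}\leq\theta^2,\qquad L_\G(x^0)\geq\theta^{-4m}/C,\qquad
g_\tau^0<\frac{\partial H(x^0)/\partial g_\tau}{\Gamma L_\G(x^0)}\quad(\tau\notin F^+).
\end{gather*}
For the last inequality, note that at $(\X^*,\bar x)$ the left side is zero and the right side is positive. These pairs form a nonempty open set. The first core update sets every entry outside $F^+$ to zero, moves $z$ by $O(\theta)$, and moves $\G$ by $O(\theta^{2m+1})$. For small $\theta$, part (iii) applies. This proves (a), and Eq.~(\ref{eq:sums}) gives
\begin{equation}
\norm{\G^k-\bar\G}\leq C\theta^2,\qquad k\geq0.
\label{eq:stuck}
\end{equation}

(v) \emph{The limit is not critical.} Setting all indices after the third to zero, consider
\[
\kappa(\G)=\frac{g_{-1,0,1}\;g_{0,1,-1}\;g_{1,-1,0}}{g_{1,0,-1}\;g_{-1,1,0}\;g_{0,-1,1}}.
\]
In every mode, the numerator and denominator use each label equally often. Thus $\kappa(\widetilde\G)=\kappa(\G)$. Since $\kappa(\bar\G)=1+\theta$, Eq.~(\ref{eq:stuck}) places every $z(x^k)$, for small $\theta$, in the compact set
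\[
\{z\in\K:\norm{z-z^*}\leq\varrho,\ \kappa\geq1+\theta/2\}.
\]
This set omits $z^*$, so $h_{\X^*}\geq h^*+2\upsilon$ on it for some $\upsilon>0$. After shrinking the neighborhood of $\X^*$, we have
\[
[J_\infty,J(x^0)]\subseteq I:=[h^*+\upsilon,\ h^*+2C_0\theta^2].
\]
By Proposition~\ref{prop:tame}(i), we may take $\theta$ so small that $J_{\X^*}$ has no critical value in $(h^*,h^*+2C_0\theta^2]$. By Lemma~\ref{lem:rigid}(i), we may also assume that every point with $J_{\X^*}\leq h^*+3C_0\theta^2$ has reconstruction unfoldings of rank three, and hence nonzero factor columns.

Suppose that $\X^l\to\X^*$ and that $J_{\X^l}$ has a critical point $y^l$ with value in $I$. For large $l$, the point $z(y^l)$ is defined. It is the image of $y^l$ under an invertible diagonal linear map that preserves $J_{\X^l}$, so it is also critical for Eq.~(\ref{eq:tucker}) with data $\X^l$. These points are bounded. Any cluster point is critical for $J_{\X^*}$ and has value in $I$, which is a contradiction. Thus $I$ contains no critical value of $J_\X$ for $\X$ near $\X^*$. This proves (b).
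\end{proof}

\begin{corollary}
For every pair $(\X,x^0)$ in Theorem~\ref{thm:diverge}, Algorithm~\ref{alg:np} converges to a critical point whose objective value is strictly smaller than $J_\infty$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:converge}, its limiting value is critical and at most $J(x^0)$. Apply Theorem~\ref{thm:diverge}(b).
\end{proof}

\begin{remark}
Theorem~\ref{thm:diverge} concerns the plain update in Eq.~(\ref{eq:update}) under Eq.~(\ref{eq:lipschitz}). We make no claim about variants with extrapolation, normalization between updates, or a fixed lower bound on the coefficients.
\end{remark}

\subsection{Cyclic networks and the classification}
On a cyclic network, the obstruction lies in the problem itself and no step-size rule removes it.

\begin{theorem}[Nonexistence on an open set of positive data]\label{thm:cyclic}
Consider a cyclic network with $r_v\geq2$ for all $v$, $n_i>|\Sigma_{e_i}|$ for all $i$, and each $E_i$ equal to the nonnegative orthant. There is a nonempty open set of entrywise positive tensors $\X$ for which Eq.~(\ref{eq:problem}) has no minimizer.
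\end{theorem}
\begin{proof}
(i) Let $\mathcal A$ be the linear space of functions on $\Sigma$ of the form $w(\sigma)=\sum_iw_i(\sigma_{e_i})$. We construct a nonzero $w\in\mathcal A$, $w\geq0$, whose zero set projects onto every $\Sigma_{e_i}$. Let $\xi_v=1$ if $\sigma_v=1$, and $\xi_v=0$ otherwise. Proposition~\ref{prop:acyclic} leaves two cases.

If $v_1,\ldots,v_p$ is a chordless cycle with $p\geq4$, take
\[
w=\sum_{l<p}|\xi_{v_l}-\xi_{v_{l+1}}|-|\xi_{v_1}-\xi_{v_p}|.
\]
This is the weight behind the two-domain state of \cite{BLF}. It is nonnegative and vanishes exactly on monotone binary sequences. A scope meets the cycle in at most two indices, and any two prescribed values extend to a monotone sequence.

Otherwise, let $V'$ be a minimal clique not contained in a scope. Then $|V'|\geq3$, and every proper subset of $V'$ lies in a scope. Let $w$ be the indicator that $\xi_{V'}$ equals one of two fixed binary strings at Hamming distance three. The two strings have opposite parity, so the multilinear expansion of $w$ has no term $\prod_{v\in V'}\xi_v$. Hence $w\in\mathcal A$. Every scope misses some $v\in V'$, and changing $\xi_v$ turns any configuration with $w=1$ into one with $w=0$.

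(ii) Put $m=N$, identify $[R_i]$ with $\Sigma_{e_i}$, and embed $\Sigma$ in $\Omega$ by $\sigma\mapsto(\sigma_{e_i})_i$. Every index lies in two scopes, so $F=\{w=0\}\subsetneq\Sigma$ is rigid. Take $\X^*$ from Lemma~\ref{lem:rigid}. Every $x\geq0$ gives a point $z(x)\in\K$ with the same reconstruction: normalize the columns, choosing arbitrarily for zero columns, and put $g_\sigma=\prod_i\norm{x_i(\sigma_{e_i})}_1$ on $\Sigma$ and zero elsewhere. If $x_i(\tau)$ is column $\tau$ of $P_i$ multiplied by $s^{w_i(\tau)}$, then $z(x)\to z^*$ as $s\downarrow0$. Therefore $\inf J_\X\leq h_\X(z^*)$ for every $\X$.

(iii) Suppose that $\X^l\to\X^*$ and that each $J_{\X^l}$ has a minimizer $x^l$. By (ii), compactness and Lemma~\ref{lem:rigid}(ii), a subsequence of $z(x^l)$ converges to a relabeling of $z^*$. Its core is $\one_{F'}$, where $F'\subseteq\Sigma$ has full projections and $|F'|=|F|<|\Sigma|$. For large $l$, every column of $x^l$ is therefore nonzero, and the core $g^l$ of $z(x^l)$ is positive on all of $\Sigma$.

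The function $\log g^l$ belongs to $\mathcal A$. It tends to zero on $F'$ and to $-\infty$ on $\Sigma\setminus F'$. A linear right inverse of the restriction map $\mathcal A\to\mathcal A|_{F'}$ gives $a^l\in\mathcal A$ with $a^l\to0$ and $a^l=\log g^l$ on $F'$. For large $l$, the function $v=\log g^l-a^l=\sum_iv_i(\sigma_{e_i})$ vanishes on $F'$ and is negative on $\Sigma\setminus F'$. Multiply each column $x_i^l(\tau)$ by $e^{sv_i(\tau)}$. Along this feasible curve, the derivative of $J_{\X^l}$ at $s=0$ is
\[
\sum_{\sigma\in\Sigma\setminus F'}v(\sigma)\,g_\sigma^l\,\partial_\sigma h_{\X^l}(z(x^l)).
\]
It is negative for large $l$, by Lemma~\ref{lem:rigid}(iii) and continuity. This contradicts minimality. Hence no tensor in some neighborhood of $\X^*$ admits a minimizer.
\end{proof}

The full-criticality theorem for CBPL \cite{Yang} uses a control with the following two properties, among others.

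\begin{definition}[Orthogonal control]
An \emph{orthogonal control} at $x^0\in E$ is a function $C$, continuously differentiable on an open set $U\ni x^0$ and equal to $+\infty$ outside $U$, such that $K_0=\{x:(J+C)(x)\leq(J+C)(x^0)\}$ is compact and $\ip p{\nabla C(x)}=0$ for all $x\in K_0$ and $p\in\partial J(x)$.
\end{definition}

\begin{theorem}[Classification]\label{thm:classification}
For a network, the following statements are equivalent.

(a) The network is acyclic.

(b) For every instance and every $x^0\in E$, Algorithm~\ref{alg:np} converges to a critical point.

(c) Every instance has an orthogonal control at every $x^0\in E$.

(d) For every instance and every $x^0\in E$, there is a critical point $\bar x$ with $J(\bar x)\leq J(x^0)$.

(e) Every instance has a minimizer.
\end{theorem}
\begin{proof}
(i) Theorem~\ref{thm:converge} gives (a)$\Rightarrow$(b), and descent gives (b)$\Rightarrow$(d). Under (d), the least of the finitely many critical values is the minimum of $J$, which gives (e). Theorem~\ref{thm:cyclic} gives (e)$\Rightarrow$(a).

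(ii) Assume (a), and extend the balancing control of \cite{Yang} by $C=\sum_{i<j}\sum_\omega b_{ij\omega}^2$. A sublevel set of $J+C$ is closed, and $Z$ and $b$ are bounded on it. It is compact by Lemma~\ref{lem:balance}. With $B=\{\omega\}$, the only possibly nonzero blocks of $\nabla b_{ij\omega}$ are $2x_iM_i^B$ and $-2x_jM_j^B$. This vector is orthogonal to $N_E(x)$ by Lemma~\ref{lem:step}. It is orthogonal to $\nabla H(x)$ because
\[
\ip{\nabla_iH}{x_iM_i^B}=\ip{Z-\X}{Z^B}=\ip{\nabla_jH}{x_jM_j^B}.
\]
This proves (c).

(iii) Assume (c), and let $\bar x$ minimize $J$ on $K_0$. Then $J(\bar x)\leq J(x^0)$. The function
\[
\max\{H-H(\bar x),\ H+C-(H+C)(x^0)\}
\]
is nonnegative on $E\cap U$ and vanishes at $\bar x$. The sum and maximum rules \cite{RW} give $\lambda\in[0,1]$ with $p=-\lambda\nabla C(\bar x)\in\nabla H(\bar x)+N_E(\bar x)=\partial J(\bar x)$. Orthogonality yields $\norm p^2=-\lambda\ip p{\nabla C(\bar x)}=0$. Thus $\bar x$ is critical, and (d) holds.
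\end{proof}

Statement (d) is necessary for any method that always converges to a critical point no worse than its initial point. Algorithm~\ref{alg:np} therefore has this guarantee on every network on which some method has it.

\section{Conclusion}
In this paper, we showed that boundedness of PALM for nonnegative tensor factorization depends on both the step-size rule and the contraction pattern. Lipschitz steps can escape to infinity and stall at a noncritical value on Tucker models of order at least three. The norm-product rule converges without any control on all acyclic networks. On cyclic networks, neither a descent method nor an orthogonal control can give the same guarantee. Our results are theoretical: norm-product steps can be much shorter than Lipschitz steps, and we have not studied their practical speed. The divergence argument needs three modes, and it leaves open the behavior of Lipschitz steps for matrix tri-factorization.

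\begin{thebibliography}{99}
\small
\bibitem{BLF} T.~Barthel, J.~Lu, and G.~Friesecke, \emph{On the closedness and geometry of tensor network state sets}, Lett. Math. Phys., 112 (2022), 72.
\bibitem{BFMY} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis, \emph{On the desirability of acyclic database schemes}, J. ACM, 30 (1983), pp.~479--513.
\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp.~556--572.
\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp.~459--494.
\bibitem{DK} D.~D'Acunto and K.~Kurdyka, \emph{Bounds for gradient trajectories and geodesic diameter of real algebraic sets}, Bull. Lond. Math. Soc., 38 (2006), pp.~951--965.
\bibitem{dSL} V.~de Silva and L.-H.~Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~1084--1127.
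\bibitem{vdDM} L.~van den Dries and C.~Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996), pp.~497--540.
\bibitem{DHL} S.~S.~Du, W.~Hu, and J.~D.~Lee, \emph{Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced}, in Advances in Neural Information Processing Systems 31, 2018.
\bibitem{GMS} D.~Geiger, C.~Meek, and B.~Sturmfels, \emph{On the toric algebra of graphical models}, Ann. Statist., 34 (2006), pp.~1463--1492.
\bibitem{Josz} C.~Josz, \emph{Global convergence of the gradient method for functions definable in o-minimal structures}, Math. Program., 202 (2023), pp.~355--383.
\bibitem{JLL} C.~Josz, L.~Lai, and X.~Li, \emph{Proximal random reshuffling under local Lipschitz continuity}, arXiv:2408.07182.
\bibitem{KND} A.~Klingler, T.~Netzer, and G.~De les Coves, \emph{Border ranks of positive and invariant tensor decompositions: Applications to correlations}, Quantum, 9 (2025), 1649.
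\bibitem{Kurdyka} K.~Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.
\bibitem{LQY} J.~M.~Landsberg, Y.~Qi, and K.~Ye, \emph{On the geometry of tensor network states}, Quantum Inf. Comput., 12 (2012), pp.~346--354.
\bibitem{Leplat} V.~Leplat, \emph{Joint majorization-minimization for nonnegative CP and Tucker decompositions under $\beta$-divergences: Unfolding-free updates}, arXiv:2602.14683, 2026.
\bibitem{LC} L.-H.~Lim and P.~Comon, \emph{Nonnegative approximations of nonnegative tensors}, J. Chemometrics, 23 (2009), pp.~432--441.
\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Vorobev} N.~N.~Vorob'ev, \emph{Consistent families of measures and their extensions}, Theory Probab. Appl., 7 (1962), pp.~147--163.
\bibitem{Xu} Y.~Xu, \emph{Alternating proximal gradient method for sparse nonnegative Tucker decomposition}, Math. Program. Comput., 7 (2015), pp.~39--70.
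\bibitem{XY13} Y.~Xu and W.~Yin, \emph{A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion}, SIAM J. Imaging Sci., 6 (2013), pp.~1758--1789.
\bibitem{XY17} Y.~Xu and W.~Yin, \emph{A globally convergent algorithm for nonconvex optimization based on block coordinate update}, J. Sci. Comput., 72 (2017), pp.~700--734.
\bibitem{Yang} W.~Yang, \emph{Controlled block proximal linearized method for nonconvex and nonsmooth optimization}, arXiv:2610.34390, 2026.
\bibitem{Yang2} W.~Yang, \emph{Randomized block and parallel proximal linearization without mandatory sweeps}, arXiv:2612.27491, 2026.
\end{thebibliography}

\end{document}
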